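# Dimension Reduction for ℓ₁ Fuzzy c-Means and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method of reducing the dimension of the data in ℓ₁ fuzzy c-means clustering is given. For $c$ clusters and fuzzifier $m\ge1$, any finite data set is mapped into an ℓ₁ space of dimension $O(m\,c^m\log c/\varepsilon^2)$. The objective value of every fuzzy partition, with its best centers, is preserved within $1\pm\varepsilon$. The dimension depends neither on the number of objects nor on the original dimension. For $m=1$, which includes c-medians, the map only selects and rescales $O(c\log c/\varepsilon^2)$ coordinates. For $c\ge4$ and small $\varepsilon$, this is optimal among selections up to the factor $\log c$. For $m>1$ and small $\varepsilon$, selection alone is shown to fail. It is also proved that the exponent $m$ cannot be lowered: for fixed $m$ and $\varepsilon$ at most a small multiple of $1/\log c$, some data sets require dimension $\Omega(c^m)$ under every map.

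## 1 Introduction

Clustering in the ℓ₁ space replaces means by medians. Its fuzzy version goes back to Jajuga (1991) and Bobrowski and Bezdek (1991), who followed the formulation of Bezdek (1981).

Miyamoto and Agusta (1995) exploited the fact that the objective function is a sum over coordinates. For $n$ objects, $p$ coordinates and $c$ clusters, they obtained the centers exactly in $O(npc)$ operations and bounded the number of iterations by $n^{pc}+1$. Their analysis is aimed at large $n$ and small $p$. We ask whether $p$ can always be made small, with the new data again in an ℓ₁ space so that the same algorithm applies.

For crisp Euclidean clustering the answer is known. Improving on Boutsidis et al. (2015), Cohen et al. (2015) showed that $O(c\log c/\varepsilon^2)$ sampled coordinates, or $O(c/\varepsilon^2)$ deterministically chosen ones, preserve the c-means costs of all partitions. Random projections need only $O(\log(c/\varepsilon)/\varepsilon^2)$ dimensions (Makarychev et al., 2019). Jiang et al. (2026) treat centers restricted to the data.

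The ℓ₁ space is harder. Preserving the distances among $n$ points takes polynomially many dimensions (Brinkman and Charikar, 2005). At distortion $1+\varepsilon$ it takes $n^{1-O(1/\log(1/\varepsilon))}$ dimensions (Andoni et al., 2011; Regev, 2013), while $O(n/\varepsilon^2)$ suffice (Newman and Rabinovich, 2013). One may regard ℓ₁ distances as squared Euclidean distances and apply the Euclidean results, but the ℓ₁ costs are then determined only within a factor of two. Charikar and Waingarten (2022) estimate ℓ₁ clustering costs from small sketches by sampling coordinates, but such a sketch is not an ℓ₁ data set. We know of no earlier $(1\pm\varepsilon)$ reduction within ℓ₁ to a dimension independent of $n$ and $p$, even for crisp clustering.

This paper gives such a reduction. For fuzzifier $m\ge1$, dimension $O(m\,c^m\log c/\varepsilon^2)$ suffices to preserve the objective values of all fuzzy partitions (Theorem 1). The map depends on the data and is computed in time nearly linear in $np$ for fixed $c,m,\varepsilon$. For $m=1$ it is a selection of coordinates. For $m>1$ it is nonlinear.

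The proof has two main parts. The first compares the gain of a weighted median with a quadratic Gaussian process, which brings matrix inequalities to bear on medians. The second shrinks the data slightly before sampling, so that the remaining errors have essentially one sign and can be repaired with a few extra coordinates.

Examples are then given which show that the bounds are nearly sharp. For fixed $m$ and $\varepsilon$ at most a small multiple of $1/\log c$, every map needs dimension $\Omega(c^m)$ on some data (Theorem 2). For small $\varepsilon$, selections need $\Omega(c/\varepsilon^2)$ coordinates when $m=1$ and $c\ge4$, and more than $n/2$ coordinates when $m>1$ (Theorem 3).

## 2 Reduction of coordinates in the ℓ₁ fuzzy c-means

Let $X=(x_1,\dots,x_n)$ be points of $\mathbf R^p$, with repetitions allowed, and let $c\ge2$ and $m\ge1$. A fuzzy partition is a matrix $U=(u_{ik})$, $1\le i\le c$, with $u_{ik}\ge0$ and $\sum_iu_{ik}=1$. Its objective value is

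$$J_X(U)=\min_{v_1,\dots,v_c\in\mathbf R^p}\sum_{i=1}^c\sum_{k=1}^n u_{ik}^m\|x_k-v_i\|_1 .$$

A map $f:\{x_1,\dots,x_n\}\to\mathbf R^t$ is an **$\varepsilon$-reduction** if $Y=(f(x_1),\dots,f(x_n))$ satisfies

$$|J_Y(U)-J_X(U)|\le\varepsilon J_X(U)\quad\text{for every fuzzy partition }U.$$

It is a **selection** if it keeps $t$ coordinates, possibly with repetition, and multiplies each by a positive number.

For $w\in[0,1]^n$ put $|w|=\sum_kw_k$ and

$$g_j(w)=\min_{v\in\mathbf R}\sum_kw_k|x_{kj}-v|,\qquad g(w)=\sum_jg_j(w).$$

The minimizers are the weighted medians, and $g_j$ is homogeneous of degree one. We write $g_Y$ for the function $g$ of another data set $Y$. Then

$$J_X(U)=\sum_ig(w^i),\qquad w^i=(u_{i1}^m,\dots,u_{in}^m).\tag{1}$$

Let $\mathrm{OPT}=\min_v\sum_k\min_i\|x_k-v_i\|_1$. Since $\sum_iu_{ik}^m\ge c^{1-m}$,

$$J_X(U)\ge c^{1-m}\,\mathrm{OPT}.\tag{2}$$

We use a standard map into Hilbert space. Let $\phi(a)=1_{(-\infty,a)}-1_{(-\infty,0)}\in L^2(\mathbf R)$, and let $\Phi(x)$ be the $p$-tuple obtained by applying $\phi$ to the coordinates of $x$. Then $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|_1$. Let $P_j$ be the projection onto the $j$-th component.

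Aggarwal et al. (2009) proved that $O(c)$ rounds of adaptive sampling yield, with constant probability, a set of data points whose squared Euclidean cost is within a constant factor of the optimal c-means cost. The optimal c-means cost of the $\Phi(x_k)$ is at most OPT. Taking the best of a constant number of runs, we obtain in $O(npc)$ operations a set $H_0$ of $O(c)$ data points such that, with probability at least $0.95$,

$$R_0:=\sum_k\operatorname{dist}(x_k,H_0)\le\alpha\,\mathrm{OPT},\tag{3}$$

where $\alpha\ge1$ is an absolute constant. Fix $D=C_0c^m$, with an absolute constant $C_0$ large enough that $D\ge|H_0|+2\alpha c^m$.

**Algorithm DR** (with parameter $0<\delta<1$)

(a) Compute $H_0$ and put $\lambda=R_0/(\alpha c^m)$ and $H=H_0$. If $R_0=0$, put $\lambda=1$ and skip (b).

(b) Draw $\lceil D\log(20D)\rceil$ data points independently, with probabilities proportional to their distances from $H_0$. Scan them once, and add a point to $H$ if this lowers $\sum_k\operatorname{dist}(x_k,H)$ by at least $\lambda$.

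(c) Call the points of $H$ *anchors*. Let $h^k$ be an anchor nearest to $x_k$, with equal points receiving equal anchors. Put
$$r_{kj}=|x_{kj}-h^k_j|,\quad r_k=\sum_jr_{kj},\quad R_j=\sum_kr_{kj},\quad R=\sum_jR_j .$$
Let $B$ be a linear isometry onto the span of the $\Phi(h)-\Phi(h')$, $h,h'\in H$, and put $\tau_j=\|P_jB\|_{HS}^2$, the squared Hilbert–Schmidt norm. Obtain $s_j$ by adding the same constant to every $\tau_j+R_j/\lambda$, so that $\sum_js_j=D$.

(d) Put $N=\lceil32\delta^{-2}D\log D\rceil$. Draw $j_1,\dots,j_N$ independently with probabilities $s_j/D$, and put $a_\nu=D/(Ns_{j_\nu})$. If $m=1$, output $f(x_k)=(a_\nu x_{kj_\nu})_\nu$ and stop.

(e) Let $x'_{kj}$ be the point between $h^k_j$ and $x_{kj}$ whose distance from $h^k_j$ is
$$r'_{kj}=\kappa_{kj}\log(1+r_{kj}/\kappa_{kj}),\qquad\kappa_{kj}=s_jr_k/\delta,\tag{4}$$
with $r'_{kj}=0$ if $r_k=0$. Put $y'_k=(a_\nu x'_{kj_\nu})_\nu$, $\hat r_k=\sum_\nu a_\nu r'_{kj_\nu}$ and $b_k=(r_k-\hat r_k)^+$.

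(f) Divide the objects into groups, adding all copies of one point at a time and closing a group as soon as its sum of $b_k$ reaches $\delta\lambda$. Obtain $f(x_k)$ from $y'_k$ by appending one coordinate for each group. This coordinate is $b_k$ if $k$ belongs to the group, and $0$ otherwise.

Step (b) adds at most $\alpha c^m$ anchors, so $|H|+R/\lambda\le D$. Also $\sum_j\tau_j\le|H|-1$, so the constant added in (c) is positive. The following properties result:

$$|H|\le D,\qquad R\le D\lambda,\qquad R_j\le s_j\lambda,\qquad|h_j-h'_j|\le s_j\|h-h'\|_1\quad(h,h'\in H).\tag{5}$$

The last one holds because $\|P_jz\|^2\le\tau_j\|z\|^2$ on the range of $B$. Since $\sum_kb_k\le R$, there are at most $1+D/\delta$ groups. The output therefore has dimension $t=O(\delta^{-2}D\log D)$.

To calculate $\tau_j$, fix an anchor $h^0$ and let $\Gamma_j$ be the Gram matrix of the $\phi(h_j)-\phi(h^0_j)$, $h\in H$. Then $\tau_j=\operatorname{tr}(\Gamma^+\Gamma_j)$, where $\Gamma^+$ is the pseudoinverse of $\sum_j\Gamma_j$. The whole algorithm, including a sort to identify equal points, takes $O(np(D\log D+\log n)+D^3+nt)$ real operations.

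Several ingredients have precedents. Scores that combine leverage with residuals are used by Cohen et al. (2015). The logarithm in (4) follows the device of Catoni (2012). Residual distances are stored in an extra coordinate in the Euclidean coresets of Sohler and Woodruff (2018).

## 3 Accuracy of the reduction algorithm

Below, $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** Let $c\ge2$, $m\ge1$ and $0<\varepsilon<1$. For every data set, Algorithm DR with $\delta=\varepsilon/C$ outputs, with probability at least $2/3$, an $\varepsilon$-reduction of dimension

$$t=O(m\,c^m\log c/\varepsilon^2).$$

For $m=1$ the output is a selection of $O(c\log c/\varepsilon^2)$ coordinates.

We prove four lemmas first. For an anchor $h$, write $\Delta_{kj}=|h^k_j-h_j|$ and $\Delta_k=\sum_j\Delta_{kj}$, suppressing the dependence on $h$. Define

$$\mathcal W_h=\Big\{w\in[0,1]^n:\ \sum_kw_k(r_k+\Delta_k)\le81\lambda\Big\}.$$

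**Lemma 1.** With probability at least $0.95$ in step (b), every $w\in[0,1]^n$ with $g(w)\le\lambda$ lies in some $\mathcal W_h$. If $R_0=0$, this holds for every $\lambda>0$.

*Proof.* We use radii of the type introduced by Mettu and Plaxton (2003). Let $\rho_k$ be the least $\rho$ with $\rho\cdot\#\{l:\|x_l-x_k\|_1\le\rho\}\ge\lambda$. Put $B_k=\{l:\|x_l-x_k\|_1\le\rho_k\}$. We first show that

$$r_k\le6\rho_k\quad\text{for all }k.\tag{6}$$

This is trivial if $R_0=0$. Otherwise call $k$ *exposed* if $\operatorname{dist}(x_k,H_0)>6\rho_k$. Go through the exposed $k$ in order of increasing $\rho_k$, and keep $B_k$ if it is disjoint from the balls already kept.

Each kept ball contributes at least $5\rho_k|B_k|\ge5\lambda$ to $R_0$. Hence at most $D$ balls are kept, and a draw hits any given one with probability at least $1/D$. All of them are hit with probability at least $0.95$. In that case every exposed $x_k$ has a drawn point $y$ within distance $3\rho_k$.

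Suppose that $r_k>6\rho_k$. Then $k$ is exposed and $y$ was not added. When $y$ was scanned, each point of $B_k$ was farther than $5\rho_k$ from $H$ and within $4\rho_k$ of $y$. Adding $y$ would have saved at least $\rho_k|B_k|\ge\lambda$, a contradiction. This proves (6).

Now let $g(w)\le\lambda$ and $W=|w|>0$, and let $v$ be an optimal center for $w$. The objects within $2\lambda/W$ of $v$ have weight at least $W/2$, so there are at least $W/2$ of them. Any such object $k$ has $\rho_k\le4\lambda/W$. By (6), its anchor $h$ satisfies $\|v-h\|_1\le26\lambda/W$, whence $\sum_lw_l\|x_l-h\|_1\le27\lambda$. Finally $r_l+\Delta_l\le3\|x_l-h\|_1$, since $h^l$ is a nearest anchor. ∎

From now on $H$ and $\lambda$ are fixed. A *shrinking* of $X$ is any data set $X'$ in which $x'_{kj}$ lies between $h^k_j$ and $x_{kj}$. Both $X$ and the data in (4) are shrinkings. Primes denote the quantities belonging to $X'$, always with the same anchors $h^k$.

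**Lemma 2.** For each anchor $h$ and coordinate $j$ there is a function $\beta_j\ge0$ on $(0,\infty)$ such that

$$\beta_j(W)\le Cs_j\lambda,\qquad\sum_{W\in2^{\mathbf Z}}\beta_j(W)\le CDs_j\lambda,$$

and the following holds. If $w\in\mathcal W_h$, $|w|=W$, and $v$ is a weighted median of the $j$-th coordinate of any shrinking, then $W|v-h_j|\le\beta_j(W)$.

*Proof.* Let $d(W)$ be the largest of the numbers $|h'_j-h_j|$, $h'\in H$, that does not exceed $324s_j\lambda/W$. Let $Q(W)$ be the $\lceil W/4\rceil$-th largest of $r_{1j},\dots,r_{nj}$, or $0$ if there is none. Put $\beta_j(W)=W(d(W)+Q(W))$.

The objects with $|x'_{kj}-h_j|\ge|v-h_j|$ have weight at least $W/2$. By (5), $\sum_kw_k\Delta_{kj}\le81s_j\lambda$, so the objects with $\Delta_{kj}>d(W)$ have weight at most $W/4$. At least $\lceil W/4\rceil$ objects belong to the first set and not to the second. One of them has $r_{kj}\le Q(W)$, and for this object $|v-h_j|\le\Delta_{kj}+r_{kj}\le d(W)+Q(W)$.

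The first bound on $\beta_j$ follows from $WQ(W)\le4R_j$. For the second, each anchor contributes a geometric series with sum at most $648s_j\lambda$ to $\sum_WWd(W)$. Moreover $Q(W)>\theta$ implies $W\le4\,\#\{k:r_{kj}>\theta\}$, and hence

$$\sum_{W\in2^{\mathbf Z}}WQ(W)\le\int_0^\infty8\,\#\{k:r_{kj}>\theta\}\,d\theta=8R_j .\qquad∎$$

For numbers $\psi_j$, the error of the sample in step (d) is

$$\operatorname{Err}(\psi_j)=\sum_\nu a_\nu\psi_{j_\nu}-\sum_j\psi_j .$$

It has mean zero. We apply it to the cost with the residuals subtracted:

$$G_j(w)=g_j(w)-\sum_kw_kr_{kj},\qquad G'_j(w)=g'_j(w)-\sum_kw_kr'_{kj}.$$

Four standard facts are needed. Here the $\xi_\nu$ are independent standard normal variables. See Vershynin (2018) for (P1)–(P3) and Buchholz (2001) for (P4).

**(P1)** For independent random functions $\psi_\nu$, independent of $\xi$, we have $\mathbf E\sup|\sum_\nu(\psi_\nu-\mathbf E\psi_\nu)|\le C\,\mathbf E\sup|\sum_\nu\xi_\nu\psi_\nu|$.

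**(P2)** (Sudakov–Fernique) If every increment of a centered Gaussian process has variance at most that of the corresponding increment of a second one, then its expected supremum is at most that of the second.

**(P3)** If $Z$ is a $\sigma$-Lipschitz function of $\xi$, then $(\mathbf E|Z-\mathbf EZ|^q)^{1/q}\le C\sqrt q\,\sigma$ for $q\ge2$.

**(P4)** (Noncommutative Khintchine) For symmetric matrices $A_\nu$ and integers $q\ge1$, we have $\mathbf E\operatorname{tr}(\sum_\nu\xi_\nu A_\nu)^{2q}\le(2q)^q\operatorname{tr}(\sum_\nu A_\nu^2)^q$.

**Lemma 3.** For any shrinking that does not depend on the sample,

$$\mathbf E\max_{h\in H}\ \sup_{w\in\mathcal W_h}\big|\operatorname{Err}(G'_j(w))\big|\le C\delta\lambda .$$

*Proof.* For an anchor $h$ put

$$\zeta_{kj}=\Delta_{kj}+r'_{kj}-|x'_{kj}-h_j|,\qquad\gamma_j(w)=\sum_kw_k|x'_{kj}-h_j|-g'_j(w).$$

Thus $\gamma_j(w)$ is the gain from moving the center from $h_j$ to the median, and

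$$G'_j(w)=\sum_kw_k(\Delta_{kj}-\zeta_{kj})-\gamma_j(w).\tag{7}$$

*Step 1: the linear terms.* Suppose that $\Delta>0$, $0\le\psi_j\le2s_j\Delta$ and $\mu:=\sum_j\psi_j\le2\Delta$. We claim that

$$\mathbf E\big(|\operatorname{Err}(\psi_j)|-\delta\Delta\big)^+\le\delta\mu/D^2 .\tag{8}$$

The variable $Z=\operatorname{Err}(\psi_j)$ is a sum of independent centered terms bounded by $K=2D\Delta/N$, and its variance is at most $K\mu$. With $\theta=\delta/(4K)$ we therefore have $\mathbf E\cosh\theta Z\le e^{\theta^2K\mu}$. Put $a=\delta\Delta$. Then $\theta a=\delta^2N/(8D)\ge4\log D\ge2$ and $\theta^2K\mu\le\theta a/2$. Because $\theta a\ge2$,

$$(|Z|-a)^+\le(4/\theta)\,e^{-\theta a}(\cosh\theta Z-1).$$

Taking expectations and using $e^x-1\le xe^x$ gives the bound $4\theta K\mu\,e^{-\theta a/2}\le\delta\mu/D^2$. This proves (8).

Apply (8) to $\psi_j=|h_j-h'_j|$ for the at most $D^2$ pairs of distinct anchors. The largest ratio $|\operatorname{Err}(\psi_j)|/\|h-h'\|_1$ then has expectation at most $2\delta$. Since $\sum_kw_k\Delta_k\le81\lambda$, the terms $\Delta_{kj}$ in (7) contribute at most $C\delta\lambda$.

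By the triangle inequality, $0\le\zeta_{kj}\le2\min(\Delta_{kj},r_{kj})$. So $\zeta_{kj}=0$ if $\Delta_k=0$, and otherwise (8) applies with $\Delta=\Delta_k$ and $\mu\le2r_k$. For all $h$ and $w\in\mathcal W_h$,

$$\sum_kw_k|\operatorname{Err}(\zeta_{kj})|\le81\delta\lambda+\sum_{h\in H}\sum_k\big(|\operatorname{Err}(\zeta_{kj})|-\delta\Delta_k\big)^+ .$$

The double sum has expectation at most $2\delta|H|R/D^2\le2\delta\lambda$.

*Step 2: the gain as a function on Hilbert space.* For $w\in\mathcal W_h$ with $|w|=W>0$, put

$$z=W^{-1/2}\sum_kw_k(\Phi(x'_k)-\Phi(h)),\qquad z_j=P_jz .$$

For almost every $\theta\in\mathbf R$, the number $\omega(\theta)=\sqrt W|z_j(\theta)|$ is the weight of the values $x'_{kj}$ that $\theta$ separates from $h_j$. Hence $\sum_kw_k|x'_{kj}-h_j|=\int\omega$ and $g'_j(w)=\int\min(\omega,W-\omega)$. It follows that

$$\gamma_j(w)=\int\big(2\sqrt W|z_j(\theta)|-W\big)^+d\theta\ \le\ \|z_j\|^2 .\tag{9}$$

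The function $u\mapsto(2\sqrt Wu-W)^+$ has derivative between $0$ and $4u$ on $[0,\infty)$. If $\tilde w$ has the same total weight $W$, we obtain

$$|\gamma_j(w)-\gamma_j(\tilde w)|\le2\int|z_j^2-\tilde z_j^2|\le2\|z_j-\tilde z_j\|\,\|z_j+\tilde z_j\|\le3\|z_j\otimes z_j-\tilde z_j\otimes\tilde z_j\|_{HS}.\tag{10}$$

The last step uses $z_j\otimes z_j-\tilde z_j\otimes\tilde z_j=\frac12(e\otimes e'+e'\otimes e)$, where $e=z_j-\tilde z_j$ and $e'=z_j+\tilde z_j$. The squared norm of this tensor is at least $\frac12\|e\|^2\|e'\|^2$. Inequality (10) also holds with $\tilde z_j=0$ and gain $0$.

All the vectors $z$ lie in a single ellipsoid. Let $T$ be the operator with columns $\Phi(x'_k)-\Phi(h^k)$, and put

$$M=\big[\,B,\ \ T(\lambda I+T^*T)^{-1/2}\,\big],\qquad V_j=M^*P_jM .$$

Then $\sum_jV_j\preceq2I$ and $\operatorname{tr}V_j\le\tau_j+R_j/\lambda\le s_j$. With $y=w/\sqrt W$,

$$z=W^{-1/2}\sum_kw_k(\Phi(h^k)-\Phi(h))+Ty .$$

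The first term is in the range of $B$. By the Cauchy–Schwarz inequality its squared norm is at most $\sum_kw_k\Delta_k$, and likewise $\|Ty\|^2\le\sum_kw_kr_k$. Also $\|y\|^2\le1$, because $w_k\le1$. Since $\|(\lambda I+T^*T)^{1/2}y\|^2=\lambda\|y\|^2+\|Ty\|^2$, we conclude that

$$z=M\eta\quad\text{for some }\eta\text{ with }\|\eta\|^2\le82\lambda .\tag{11}$$

*Step 3: a matrix estimate.* This step follows the method of Rudelson (1999). Put $S=\sum_\nu a_\nu V_{j_\nu}$ and $\Lambda=\max(1,\|S\|)$. Note that $\operatorname{tr}S\le D$ and $\operatorname{tr}S^q\le D\Lambda^q$. Given the sample, (P4) with $q=\lceil\log D\rceil$ shows that any symmetric matrix $\Theta$ with centered jointly Gaussian entries satisfies

$$\mathbf E\Theta^2\preceq\frac DNS\quad\Longrightarrow\quad\mathbf E\|\Theta\|\le C\sqrt{\frac{\Lambda D\log D}{N}}\le C\delta\sqrt\Lambda .\tag{12}$$

The matrix $\sum_\nu\xi_\nu a_\nu V_{j_\nu}$ meets this condition, since $a_\nu\operatorname{tr}V_{j_\nu}\le D/N$. By (P1) and $\mathbf ES\preceq2I$, we get $\mathbf E\Lambda\le2+C\sqrt{\mathbf E\Lambda}$. As $\Lambda\le D$ is finite, this gives

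$$\mathbf E\Lambda\le C.\tag{13}$$

*Step 4: one anchor and one total weight.* Condition on the sample, and define

$$Z_{h,W}=\sup_{w\in\mathcal W_h,\ |w|=W}\Big|\sum_\nu\xi_\nu a_\nu\gamma_{j_\nu}(w)\Big|,$$

with value $0$ if there is no such $w$. Let $\Xi_\nu$ be independent matrices with independent standard normal entries, acting on the finite-dimensional ranges of the operators $M_\nu=P_{j_\nu}M$.

By (10), the increments of $\sum_\nu\xi_\nu a_\nu\gamma_{j_\nu}(w)$ are dominated in variance by those of $3\sum_\nu a_\nu\langle z_{j_\nu},\Xi_\nu z_{j_\nu}\rangle$. Adjoin the index $z=0$, at which both processes vanish. Then the absolute value in $Z_{h,W}$ costs at most a factor of two, and (P2) and (11) give

$$\mathbf EZ_{h,W}\le C\lambda\,\mathbf E\|\Theta\|,\qquad\Theta=\tfrac12\sum_\nu a_\nu M_\nu^*(\Xi_\nu+\Xi_\nu^*)M_\nu .$$

For a symmetric matrix $A$ we have $\mathbf E\,\Xi A\Xi=A$ and $\mathbf E\,\Xi A\Xi^*=(\operatorname{tr}A)I$. Therefore

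$$\mathbf E\Theta^2=\tfrac12\sum_\nu a_\nu^2\big(V_{j_\nu}^2+(\operatorname{tr}V_{j_\nu})V_{j_\nu}\big)\preceq\frac DNS .$$

By (12), $\mathbf EZ_{h,W}\le C\delta\lambda\sqrt\Lambda$.

*Step 5: all anchors and all total weights.* The variable $Z_{h,W}$ is Lipschitz in $\xi$ with constant $\sigma_{h,W}$, where $\sigma_{h,W}^2=\sup_w\sum_\nu a_\nu^2\gamma_{j_\nu}(w)^2$.

If $v$ is a weighted median, then $\gamma_j(w)\le W|v-h_j|\le\beta_j(W)$ by Lemma 2. In particular $a_\nu\gamma_{j_\nu}(w)\le CD\lambda/N$. By (9) and (11), $\sum_\nu a_\nu\gamma_{j_\nu}(w)\le\langle\eta,S\eta\rangle\le82\lambda\Lambda$. Using also the second bound in Lemma 2, we find

$$\sigma_{h,W}^2\le\sigma^2:=\frac{C\lambda^2\Lambda D}N,\qquad\sum_{h\in H}\sum_{W\in2^{\mathbf Z}}\sigma_{h,W}^2\le\frac{CD^4\lambda^2}N\le D^3\sigma^2,$$

provided the constant in $\sigma$ is large enough. With $q=2\lceil\log D\rceil$, (P3) gives

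$$\mathbf E\sup_{h,\ W\in2^{\mathbf Z}}(Z_{h,W}-\mathbf EZ_{h,W})^+\le C\sqrt q\,\Big(\sum_{h,W}\sigma_{h,W}^q\Big)^{1/q}\le C\sqrt q\,D^{3/q}\sigma\le C\delta\lambda\sqrt\Lambda .$$

Every nonzero $w\in\mathcal W_h$ is a multiple, by a factor in $[1,2)$, of an element of $\mathcal W_h$ whose total weight lies in $2^{\mathbf Z}$. By homogeneity, (P1), Step 4 and (13),

$$\mathbf E\max_h\sup_{w\in\mathcal W_h}|\operatorname{Err}(\gamma_j(w))|\le C\delta\lambda\,\mathbf E\sqrt\Lambda\le C\delta\lambda .$$

Together with (7) and Step 1, this proves the lemma. ∎

When $m=1$, the subtracted residuals add up to the same number for every partition. When $m>1$ they do not. The next lemma allows them to be restored object by object.

**Lemma 4.** The shrinking (4) has the following properties.

(A) $\big|\sum_jG'_j(w)-\sum_jG_j(w)\big|\le C\delta\lambda$ for all $h$ and all $w\in\mathcal W_h$.

(B) $\mathbf E\sum_k\big(\hat r_k-(1+\delta)r_k\big)^+\le\delta\lambda$.

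*Proof.* Objects with $r_k=0$ contribute nothing to either statement and are ignored.

For (A), let $W=|w|>0$. By Lemma 2, the minima defining $g_j(w)$ and $g'_j(w)$ may both be restricted to $|v-h_j|\le Cs_j\lambda/W$. For such $v$, (5) gives $|v-h^k_j|\le s_jd_k$, where $d_k=\Delta_k+C\lambda/W$.

Let $u$ be the signed displacement of $v$ from $h^k_j$ in the direction of $x_{kj}$. Then

$$|x_{kj}-v|-r_{kj}=|u|-2\min(r_{kj},u^+),$$

and the same identity holds with primes. Put $a=\min(r_{kj},u^+)$. Since

$$a\ge\min(r'_{kj},u^+)\ge\kappa_{kj}\log(1+a/\kappa_{kj})\ge a-\frac{a^2}{2\kappa_{kj}},$$

the primed and unprimed expressions differ by at most

$$\frac{a^2}{\kappa_{kj}}\le\frac{r_{kj}s_jd_k}{\kappa_{kj}}=\delta d_k\frac{r_{kj}}{r_k}.$$

Summing over $j$ and $k$ with weights $w_k$ gives at most $\delta\sum_kw_kd_k\le C\delta\lambda$.

For (B), put $\theta=\delta N/(Dr_k)$. By (4),

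$$\mathbf E\exp(\theta a_\nu r'_{kj_\nu})=\sum_j\frac{s_j}D\Big(1+\frac{\delta r_{kj}}{s_jr_k}\Big)=1+\frac\delta D .$$

Thus $\mathbf Ee^{\theta\hat r_k}\le e^{\theta r_k}$. Using $x^+\le e^{\theta x}/\theta$, we get

$$\mathbf E\big(\hat r_k-(1+\delta)r_k\big)^+\le\theta^{-1}e^{-\delta^2N/D}\le\delta r_k/D .$$

Now sum over $k$ and use $R\le D\lambda$. ∎

**(Proof of Theorem 1)** With probability at least $0.9$, both (3) and the conclusion of Lemma 1 hold. Assume that they do, and suppose first that $R_0>0$. By (2), (3) and the choice of $\lambda$,

$$c\lambda\le J_X(U)\quad\text{for every }U.\tag{14}$$

By Markov's inequality, we may assume that the at most two expectation bounds used in each case below hold for the actual sample, with larger constants. This has probability at least $0.9$.

We also use a scaling remark. For any $w\in[0,1]^n$, the vector $\lambda w/(g(w)+\lambda)$ lies in $[0,1]^n$ and has cost at most $\lambda$. So a homogeneous error that is at most $C\delta\lambda$ on $\{g\le\lambda\}$ is at most $C\delta(g(w)+\lambda)$ on all of $[0,1]^n$.

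*The case $m=1$.* Lemmas 1 and 3 with $X'=X$ give

$$|\operatorname{Err}(G_j(w))|\le C\delta(g(w)+\lambda)\qquad(w\in[0,1]^n).\tag{15}$$

Since $\sum_iw^i_k=1$, it follows from (1) that

$$J_Y(U)-J_X(U)=\sum_i\operatorname{Err}(G_j(w^i))+\operatorname{Err}(R_j).$$

By (5), the last term has variance at most $D^2\lambda^2/N$, so $\mathbf E|\operatorname{Err}(R_j)|\le\delta D\lambda=C_0\delta c\lambda$. By (14) and (15), the total error is at most $C\delta J_X(U)$.

*The case $m>1$.* Let $Y'=(y'_1,\dots,y'_n)$, and let $w\in[0,1]^n$ satisfy $g(w)\le\lambda$. Lemmas 1, 3 and 4(A) give

$$\Big|\,g_{Y'}(w)+\sum_kw_k(r_k-\hat r_k)-g(w)\Big|\le C\delta\lambda .$$

Replacing $r_k-\hat r_k$ by $b_k$ changes the sum by $\sum_kw_k(\hat r_k-r_k)^+$. This is at most $\delta\sum_kw_kr_k+\sum_k(\hat r_k-(1+\delta)r_k)^+$, which is at most $C\delta\lambda$ by Lemma 4(B). Hence

$$\Big|\,g_{Y'}(w)+\sum_kw_kb_k-g(w)\Big|\le C\delta\lambda .\tag{16}$$

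If $w$ is the indicator of all copies of one point, then $g(w)=g_{Y'}(w)=0$. So (16) shows that the $b_k$ of these copies sum to at most $C\delta\lambda$. Consequently every group in step (f) has sum at most $C\delta\lambda$.

Return to a general $w$ with $g(w)\le\lambda$. If a group carries at most half of the weight, then $0$ is a weighted median of its coordinate, whose cost is exactly the sum of $w_kb_k$ over the group. At most one group carries more than half of the weight. Its cost lies between $0$ and the corresponding sum, which is at most $C\delta\lambda$. The appended coordinates therefore cost $\sum_kw_kb_k$ up to an error $C\delta\lambda$. By (16) and the scaling remark,

$$|g_Y(w)-g(w)|\le C\delta(g(w)+\lambda)\qquad(w\in[0,1]^n).\tag{17}$$

Summing over the clusters and using (14) gives $|J_Y(U)-J_X(U)|\le C\delta J_X(U)$.

Finally suppose that $R_0=0$. All residuals vanish, the output does not depend on $\lambda$, and (15) is the same as (17). For each $\lambda>0$, (17) holds with probability at least $0.9$. These events decrease as $\lambda$ decreases to $0$, so (17) holds with $\lambda=0$ with the same probability, and the conclusion follows.

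Taking $\delta=\varepsilon/C$ and noting that $\log D=O(m\log c)$ completes the proof. ∎

Suppose that a partition is within a factor $\rho$ of the optimum for $Y$. One calculation of weighted medians in $X$ turns it into a solution within a factor $\rho(1+\varepsilon)/(1-\varepsilon)$ of the original optimum. This remains true under any constraint on $U$ alone, such as prescribed cluster sizes.

On $Y$, a cycle of the algorithm of Miyamoto and Agusta costs $O(nct)$, and their iteration bound becomes $n^{ct}+1$. Neither quantity involves $p$. The theorem concerns objective values, and does not say that runs on $X$ and $Y$ visit the same partitions.

## 4 Extremal examples

Three examples are considered, all with binary data. The first applies to arbitrary maps, and the other two concern selections.

**Theorem 2.** For each $m\ge1$ there is $\kappa_m>0$ with the following property. For every $c\ge12$ there is a data set for which every $\varepsilon$-reduction with $\varepsilon\le\kappa_m/\log c$ has dimension $t\ge\frac14(c/6)^m$.

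Like the examples of Brinkman and Charikar (2005) and Andoni et al. (2011), ours is built from recursively nested metric relations. Fuzziness lets $c$ clusters test about $c^m$ points, because the objects that are not being tested can be made cheap by sharing them among many clusters.

*Proof.* Let $b$ be the largest power of two with $3b\le c$. If $m>1$, let $P=2^L$ be the largest power of two not exceeding $b^m$. If $m=1$, let $P=2^L=b/2$. In both cases $P\ge b^m/2$ and $1\le L\le m\log_2c$.

For $0\le\ell\le L$, divide $\{1,\dots,P\}$ into $2^\ell$ equal intervals $I$. The data set contains $n_\ell=\max(2^\ell,b)$ copies of each indicator vector $1_I$ of level $\ell$, together with $bn_L$ copies of the origin. Let $f$ be an $\varepsilon$-reduction, translated so that $f(0)=0$. Constants $C_m$ depend only on $m$.

A *test* consists of at most $b$ pairs $(z_e,z'_e)$ of data points and an integer $\mu$, such that $\mu\sum_e\|z_e-z'_e\|_1\le bP$ and disjoint sets of $\mu$ copies are available for all members of all pairs. We claim that every test satisfies

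$$\Big|\sum_e\big(\|f(z_e)-f(z'_e)\|_1-\|z_e-z'_e\|_1\big)\Big|\le C_m\varepsilon\,bP/\mu .\tag{18}$$

Let $U$ put the $2\mu$ objects of each pair into a cluster of their own. Let $U'$ instead use two clusters for each pair, one for each point. In both partitions the remaining objects are assigned to $b$ further clusters, as follows.

- If $m=1$, each of the $2P=b$ distinct points receives its own cluster, so $J_X(U')=0$.
- If $m>1$, each remaining object has membership $1/b$ in each of these clusters. Taking their centers at the origin gives
$$J_X(U')\le b^{1-m}P\sum_\ell n_\ell\le b^{1-m}P\big(2P+b(L+1)\big)\le C_mbP .$$

Now $J_X(U)-J_X(U')=\mu\sum_e\|z_e-z'_e\|_1$, and the corresponding identity holds for $Y$. Applying the definition of an $\varepsilon$-reduction to $U$ and $U'$ proves (18).

For an interval $I$ with halves $I'$ and $I''$, write $f(I)$ for $f(1_I)$ and put

$$E(I)=\|f(I)-f(I')\|_1+\|f(I)-f(I'')\|_1-\|f(I')-f(I'')\|_1 .$$

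The same expression vanishes for the original points. Divide level $\ell<L$ into $n_\ell/b$ batches of $\min(b,2^\ell)$ intervals. For each batch, each of the three kinds of pairs in $E(I)$ forms a test with $\mu=n_\ell$. Summing (18) over all batches and levels gives

$$\sum_IE(I)\le C_m\varepsilon LP .\tag{19}$$

Let $I_0$ be the whole interval. Testing the pair $(1_{I_0},0)$ with $\mu=b$ gives $\|f(I_0)\|_1\ge P-C_m\varepsilon P$. Next let $\mathcal T$ be any set of singleton intervals. Pair them with the origin, at most $b$ at a time, with $\mu=n_L\ge P$. Since $b\le2P$, (18) gives

$$\sum_{I\in\mathcal T}\|f(I)\|_1\le|\mathcal T|+C_m\varepsilon P .\tag{20}$$

For real numbers $a,a',a''$, the distance from $a$ to the interval with endpoints $a',a''$ is $\frac12(|a-a'|+|a-a''|-|a'-a''|)$. Hence $|a|$ exceeds $\max(|a'|,|a''|)$ by at most this amount.

For each of the $t$ coordinates of $f$, descend from $I_0$ to a singleton, always choosing a half in which that coordinate has the larger absolute value. Let $\mathcal T$ be the set of singletons reached, so that $|\mathcal T|\le t$. Adding the resulting inequalities over all coordinates yields

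$$\|f(I_0)\|_1\le\sum_{I\in\mathcal T}\|f(I)\|_1+\tfrac12\sum_IE(I).$$

By (19) and (20), $P\le t+C_m\varepsilon LP$. For small $\kappa_m$ we obtain $t\ge P/2\ge\frac14(c/6)^m$. ∎

At $\varepsilon=\kappa_m/\log c$, Theorems 1 and 2 place the worst-case dimension between constant multiples of $c^m$ and $c^m\log^3c$. In particular, no bound of the form $c^a\operatorname{poly}(\log c,1/\varepsilon)$ is valid with $a<m$.

**Theorem 3.**

(i) Let $m=1$, $c\ge4$ and $0<\varepsilon\le1/8$. There is a data set for which every selection that is an $\varepsilon$-reduction has $t\ge\lfloor(c-1)/3\rfloor/(60\varepsilon)^2$.

(ii) Let $m>1$, $c\ge2$, $n\ge4$ and $\varepsilon<(1-c^{1-m})/4$. For the $n$ unit vectors of $\mathbf R^n$, every selection that is an $\varepsilon$-reduction has $t>n/2$.

*Proof.* After repeated coordinates are merged, a selection is described by weights $a_j\ge0$, of which at most $t$ are nonzero.

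(i) Put $b=\lfloor(c-1)/3\rfloor$, $q=\lceil\varepsilon^{-2}\rceil$ and $K=2^q$. Use $b$ blocks of $q$ coordinates. For each block, the data contain the $K$ binary vectors supported on it (its *cube*) and $K$ further copies of its indicator vector. The data also contain $bK$ further copies of the origin. Let $U_0$ be the crisp partition into these $2b+1$ families. Its cost is $bKq/2$.

Let $\mathcal S$ be the set of blocks with at most $2t/b$ nonzero weights, so that $|\mathcal S|\ge b/2$. Let $A$ be the total weight in these blocks. We compare $U_0$ with two other partitions, each of cost at most $3bKq/2$. In either comparison, the changes of cost in $X$ and in $Y$ differ by at most $2\varepsilon bKq$.

First, merge the indicator families of the blocks in $\mathcal S$ with the family of the origin. The cost rises by $Kq|\mathcal S|$ in $X$ and by $KA$ in $Y$. Thus $A\ge bq/2-2\varepsilon bq\ge bq/4$.

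Second, starting again from $U_0$, split the cube of each block in $\mathcal S$ into two parts. This uses at most $3b+1\le c$ clusters. Identify a cube with the sign vectors $\sigma\in\{\pm1\}^q$. Split it according to the sign $\chi(\sigma)$ of $\sum_ja_j\sigma_j$, using $\sigma_1$ in case of a tie.

Since $\chi$ is odd, the cost of coordinate $j$ in $X$ falls by $(K/2)|\mathbf E\chi\sigma_j|$, where $\sigma$ is uniform. By Bessel's inequality, the total fall in $X$ is at most $bK\sqrt q/2\le\varepsilon bKq$. By Khintchine's inequality, the fall in $Y$ for one block is at least

$$\frac K2\,\mathbf E\Big|\sum_ja_j\sigma_j\Big|\ge\frac K{2\sqrt3}\Big(\sum_ja_j^2\Big)^{1/2}\ge\frac K5\sqrt{\frac bt}\,\sum_ja_j .$$

Therefore $(KA/5)\sqrt{b/t}\le3\varepsilon bKq$, which gives $t\ge b/(60\varepsilon)^2$.

(ii) Suppose that $t\le n/2$. Choose a set $\mathcal S$ of $\lfloor n/2\rfloor$ indices containing all nonzero weights, and put $\theta=c^{1-m}$. Let $U_0$ have all memberships equal to $1/c$. Let $U_1$ agree with $U_0$ on $\mathcal S$ and assign the other objects entirely to the first cluster.

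In no cluster does one object carry more than half of the weight, so the origin is always an optimal center. Hence

$$J_Y(U_0)=J_Y(U_1)=\theta\sum_ja_j,\qquad J_X(U_0)=\theta n,\qquad J_X(U_1)\ge(1+\theta)n/2 .$$

An $\varepsilon$-reduction must then satisfy $(1-\varepsilon)(1+\theta)\le2\theta(1+\varepsilon)$. This implies $\varepsilon\ge(1-\theta)/4$, contrary to the assumption. ∎

## 5 Conclusions

The dimension of an ℓ₁ fuzzy c-means problem can be reduced, within the ℓ₁ space, to a number depending only on $c$, $m$ and the accuracy. The results are as follows.

(i) Dimension $O(m\,c^m\log c/\varepsilon^2)$ preserves the objective values of all fuzzy partitions. For fixed $m$, the exponent $m$ is optimal among bounds polynomial in $1/\varepsilon$.

(ii) For $m=1$, a selection of $O(c\log c/\varepsilon^2)$ original coordinates suffices. For $c\ge4$ and $\varepsilon\le1/8$, no selection improves this in the worst case by more than a factor $O(\log c)$.

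(iii) For $m>1$ and small $\varepsilon$, no selection of size independent of $n$ is sufficient in general.

Two questions remain open here. One is whether the factor $\log c$ can be removed, as it can for Euclidean c-means. The other is the exponent of $c$ when $\varepsilon$ is held fixed. Theorem 2 lets $\varepsilon$ decrease like $1/\log c$, so it does not exclude a smaller exponent at the price of a worse dependence on $\varepsilon$.

## References

Aggarwal, A., Deshpande, A., and Kannan, R. (2009) Adaptive sampling for k-means clustering, Proc. APPROX-RANDOM, LNCS 5687, 15–28.

Andoni, A., Charikar, M., Neiman, O., and Nguyen, H. L. (2011) Near linear lower bound for dimension reduction in ℓ₁, Proc. 52nd IEEE FOCS.

Bezdek, J. C. (1981) Pattern Recognition with Fuzzy Objective Function Algorithms, New York, Plenum.

Bobrowski, L. and Bezdek, J. C. (1991) c-means clustering with the ℓ₁ and ℓ∞ norms, IEEE Trans. Systems, Man, and Cybernetics, 21, 545–554.

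Boutsidis, C., Zouzias, A., Mahoney, M. W., and Drineas, P. (2015) Randomized dimensionality reduction for k-means clustering, IEEE Trans. Information Theory, 61, 1045–1062.

Brinkman, B. and Charikar, M. (2005) On the impossibility of dimension reduction in ℓ₁, J. ACM, 52, 766–788.

Buchholz, A. (2001) Operator Khintchine inequality in non-commutative probability, Math. Ann., 319, 1–16.

Catoni, O. (2012) Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Statist., 48, 1148–1185.

Charikar, M. and Waingarten, E. (2022) Polylogarithmic sketches for clustering, arXiv:2204.12358.

Cohen, M. B., Elder, S., Musco, C., Musco, C., and Persu, M. (2015) Dimensionality reduction for k-means clustering and low rank approximation, Proc. 47th ACM STOC; arXiv:1410.6801.

Jajuga, K. (1991) L₁-norm based fuzzy clustering, Fuzzy Sets and Systems, 39, 43–50.

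Jiang, S. H.-C., Krauthgamer, R., Sapir, S., Silwal, S., and Yue, D. (2026) Dimension reduction for clustering: the curious case of discrete centers, Proc. ITCS; arXiv:2509.07444.

Makarychev, K., Makarychev, Y., and Razenshteyn, I. (2019) Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering, Proc. 51st ACM STOC; arXiv:1811.03195.

Mettu, R. R. and Plaxton, C. G. (2003) The online median problem, SIAM J. Comput., 32, 816–832.

Miyamoto, S. and Agusta, Y. (1995) An efficient algorithm for ℓ₁ fuzzy c-means and its termination, Technical Report ISE-TR-95-127, University of Tsukuba.

Newman, I. and Rabinovich, Y. (2013) On multiplicative λ-approximations and some geometric applications, SIAM J. Comput., 42, 855–883.

Regev, O. (2013) Entropy-based bounds on dimension reduction in L₁, Israel J. Math., 195, 825–832.

Rudelson, M. (1999) Random vectors in the isotropic position, J. Funct. Anal., 164, 60–72.

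Sohler, C. and Woodruff, D. P. (2018) Strong coresets for k-median and subspace approximation: goodbye dimension, Proc. 59th IEEE FOCS; arXiv:1809.02961.

Vershynin, R. (2018) High-Dimensional Probability, Cambridge, Cambridge University Press.
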